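# Sharp minimax regression for Gaussian longitudinal data with unknown nonstationary covariance

Claude

*Autonomous unpublished manuscript*

## Summary

A fixed number $m$ of subjects are measured $n$ times each, with $n\to\infty$. The errors are Gaussian. Their covariance matrix is common to all subjects, well conditioned and of short range, but it may change arbitrarily from one measurement to the next, so it cannot be estimated consistently. For common and group effects in a given Sobolev ball, we find exactly what this ignorance costs. Every covariance model that is closed under cutting and joining has an efficiency $e$, given by a least Fisher information. A single estimator does asymptotically as well, uniformly over the model, as the minimax estimator that knows the covariance and has the fraction $e$ of the subjects. No estimator achieves a larger fraction.

For independent sessions of $q$ measurements at most $q+1$ subjects are lost, and the loss tends to $\min(m,q+1)$ as the bounds on the covariance are relaxed. Under the summability condition of Ferreira, Núñez-Antón and Rodríguez-Póo, the loss is of exact order $m^{1/3}$. For antedependent errors it is bounded in $m$, but it tends to all $m$ subjects as the bounds are relaxed.

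**Keywords:** Pinsker constant; Nonstationary errors; Group effects; Neyman–Scott problem; Antedependence.

## 1 INTRODUCTION

In many longitudinal studies the variances and correlations of the measurements change as the follow-up goes on. Ferreira, Núñez-Antón and Rodríguez-Póo (1999) describe this by letting the covariance $\gamma(j,s)$ of the $j$-th and $s$-th measurements be an arbitrary array, subject to summability conditions. They estimate a common effect and a group effect with kernel smoothers, and they study bandwidth selectors as the number $m$ of subjects grows. Optimality there refers to the best bandwidth for a given smoother. This leaves open how well the curves can be estimated by any method, and how many subjects are needed when $\gamma$ is unknown.

For stationary errors, as in Hart (1991), ordinary means are asymptotically efficient (Grenander, 1954). Without stationarity the weighting of the observations matters. Lin and Carroll (2000), Wang (2003) and Chen et al. (2008) study this weighting when there are many subjects with few measurements each. Cai and Yuan (2011) and Patilea and Saidi (2026) obtain optimal rates, again for a growing number of subjects. Exact minimax constants go back to Pinsker (1980) and Nussbaum (1985), and Efromovich and Pinsker (1996) attain them for independent errors with a smooth variance function. None of these results covers a covariance that changes at every measurement and is replicated only $m$ times.

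The closest earlier work concerns a scalar mean. Bartlett (1936) and Neyman and Scott (1948) consider many independent normal samples of size $m$ with a common mean and unrelated variances. For $m\ge3$, their estimator has efficiency $(m-2)/m$ relative to the mean weighted by the true variances. Bickel and Klaassen (1986) show that an empirical Bayes estimator attains the Fisher information of the corresponding normal mixture.

We solve the analogous problem for curves with serially dependent Gaussian errors. We determine the exact number of subjects with known covariance that are worth $m$ subjects with unknown covariance. The comparison is uniform over the covariance model, and no smoothness, local stationarity or limiting behavior of $\gamma$ is assumed. The estimator combines the empirical Bayes idea above with the score estimation criterion of Cox (1985) and with binning, as in Brown et al. (2008). The least Fisher information plays the same role as in Huber (1964).

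Section 2 gives the model, and Section 3 gives the estimator and the two minimax theorems. Section 4 evaluates the loss for three covariance models. Section 5 compares the result with kernel smoothing. All proofs are in the Appendix.

## 2 STATISTICAL MODEL AND HYPOTHESES

The $m$ subjects are divided into groups $G$ of sizes $m_G$. These numbers are fixed, and limits are taken as $n\to\infty$. We observe

$$Y_{ij}=r(t_{ij})+r_G(t_{ij})+\epsilon_{ij},\qquad i\in G,\quad j=1,\dots,n, \tag{1}$$

where $\sum_G m_Gr_G=0$. Write $\mu_i=r+r_G$ for $i\in G$.

The curve to be estimated is $\theta=\sum_ic_i\mu_i$, and we put $\nu=1/\sum_ic_i^2$. For the common effect $\theta=r$ we have $c_i=1/m$ and $\nu=m$. For a group effect $\theta=r_G$, with $m_G<m$, we have $c_i=1\{i\in G\}/m_G-1/m$ and $\nu=mm_G/(m-m_G)$. In both cases $\nu$ is proportional to $m$ for given group proportions.

On the design and the curves we assume:

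- **(T.1)** The $t_{ij}$ are nonrandom and $t_{ij}\in[(j-1)/n,\,j/n]$.
- **(R.1)** $\theta\in\Theta=\{h:\|h\|_*\le1\}$, where $\|h\|_*^2=Q^{-1}\int_0^1\{h^2+(h^{(p)})^2\}$. The integer $p\ge1$ and the number $Q>0$ are known.
- **(R.2)** Each $\mu_i$ is absolutely continuous with $\int_0^1(\mu_i')^2\le Q_0$. The constant $Q_0$ is large enough to allow $\mu_i=\nu c_i\theta$ for all $\theta\in\Theta$.

On the errors we assume, for some $M>1$:

- **(E.1)** The vectors $(\epsilon_{i1},\dots,\epsilon_{in})$ are independent $N(0,\Gamma)$, with $\Gamma=(\gamma(j,s))$.
- **(E.2)** The eigenvalues of $\Gamma$ lie in $[1/M,M]$.
- **(E.3)** $\sum_s|j-s|\,|\gamma(j,s)|\le M$ for every $j$.

Remark 1. Assumption **(E.3)** is condition (E.4) of Ferreira et al. (1999). The part of the mean that is not being estimated needs only one derivative, whatever $p$ is.

The measurements may come in sessions of $q$ consecutive ones, where $q$ is known and divides $n$. The case $q=1$ imposes nothing. A *covariance model* $\mathcal G$ is a sequence of sets $\mathcal G_k$, $k=q,2q,\dots$, such that:

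- **(C.1)** $\mathcal G_k$ is a nonempty closed set of $k\times k$ covariance matrices that satisfy **(E.2)** and **(E.3)**, with $M$ not depending on $k$.
- **(C.2)** (Cutting.) The restriction of a matrix of $\mathcal G$ to consecutive sessions belongs to $\mathcal G$.
- **(C.3)** (Joining.) The direct sum of two matrices of $\mathcal G$ belongs to $\mathcal G$.

Remark 2. Condition **(C.3)** expresses nonstationarity: the covariance in one period places no restriction on the covariance in the next.

Let $\mathrm{MISE}_n(\hat\theta,\Gamma)$ be the supremum of $\mathrm E\int_0^1(\hat\theta-\theta)^2$ over all curves that satisfy **(R.1)** and **(R.2)**. Our benchmark is

$$R_n(\Gamma,v)=\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathrm E\int_0^1(\tilde\theta-\theta)^2,\qquad v>0, \tag{2}$$

where $\tilde\theta$ may use $\Gamma$ and one observation from $N\{(\theta(j/n))_{j\le n},\,\Gamma/v\}$.

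Remark 3. If $t_{ij}=j/n$, then $R_n(\Gamma,\nu)$ is the minimax risk in model (1) with $\Gamma$ known. Thus $R_n(\Gamma,e\nu)$ is the risk of an oracle that knows $\Gamma$ but has only the fraction $e$ of the subjects.

## 3 THE ESTIMATOR AND ITS MINIMAX PROPERTIES

Let $\pi$ be a distribution on $k\times k$ covariance matrices. Draw $\Gamma$ from $\pi$, and then draw an $m\times k$ matrix $Z$ with independent $N(0,\Gamma)$ rows $Z_1,\dots,Z_m$. With $\mathbf 1$ the vector of ones, put

$$S=\mathbf 1^{\top}\Gamma^{-1}Z_1,\qquad I(\Gamma)=\mathbf 1^{\top}\Gamma^{-1}\mathbf 1,\qquad I(\pi)=\mathrm E\,I(\Gamma)=\mathrm E\,S^2,\qquad J(\pi)=\mathrm E\{\mathrm E(S\mid Z)^2\}.$$

Here $I(\pi)$ and $J(\pi)$ are the Fisher informations for a constant shift of the first row when $\Gamma$ is, respectively, observed and hidden. The *efficiency* of a covariance model is

$$e_m(\mathcal G)=\inf_k\ \inf_{\pi\text{ on }\mathcal G_k}\ \frac{J(\pi)}{I(\pi)}. \tag{3}$$

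Since $\mathrm E(S\,\mathbf 1^\top Z_1)=k$, the Cauchy–Schwarz inequality gives $k/M\le J(\pi)\le I(\pi)\le Mk$. Hence $M^{-2}\le e_m(\mathcal G)\le1$.

The estimator depends on an integer $g\ge2$ that is a multiple of $q$. For a function of an $m\times g^2$ matrix, let $\partial$ denote the derivative along a constant shift of the first row. We use a finite vector $\Psi$ of linearly independent, smooth, compactly supported functions of such a matrix, all odd in the first row. Put

$$B(\pi)=\mathrm E\,\Psi(Z)\Psi(Z)^\top,\qquad d(\pi)=\mathrm E\,\partial\Psi(Z),\qquad J_\Psi(\pi)=d(\pi)^\top B(\pi)^{-1}d(\pi).$$

By Lemma 5 in the Appendix, $\Psi$ can be chosen so that

$$(1-1/g)J(\pi)\le J_\Psi(\pi)\le J(\pi) \tag{4}$$

for every $\pi$ on the matrices with eigenvalues in $[1/g,g]$. The estimator is computed as follows.

1. Multiply the $m\times n$ data matrix on the left by an orthogonal matrix with first row $\sqrt\nu\,(c_1,\dots,c_m)$. This leaves the law of the errors unchanged.

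2. Divide $[0,1]$ into $K=\lfloor\sqrt n/(\log n)^2\rfloor$ equal cells. Inside each cell, starting at the beginning of a session, take $L=\lfloor n/\{K(g^2+g)\}\rfloor-1$ blocks of $g^2$ consecutive columns, each followed by $g$ unused columns.

3. In cell $l$, let $\bar y\in\mathbb R^m$ hold the row averages over the blocks, and subtract $\bar y$ from every column. Let $\hat B$, $\hat d$ and $\hat\Psi$ be the averages of $\Psi\Psi^\top$, $\partial\Psi$ and $\Psi$ over the $L$ residual blocks. With $\hat J=\hat d^\top\hat B^{-1}\hat d$, put
$$\hat x_l=\nu^{-1/2}\big(\bar y_1+\hat d^\top\hat B^{-1}\hat\Psi/\hat J\big),\qquad \hat v_l=1/(\nu L\hat J). \tag{5}$$

4. The vectors of cell averages of the functions in $\Theta$ form an ellipsoid $\{Ty:|y|\le1\}$, where $T$ is a $K\times K$ matrix. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. With $\lambda=1/(K\log n)$, define
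$$F_V(A)=\|(A-\mathrm{Id})T\|^2+\lambda\|(A-\mathrm{Id})T\|_F^2+\operatorname{tr}(AVA^\top). \tag{6}$$
Let $\hat A$ minimize $F_{\hat V}$, where $\hat V=\operatorname{diag}(\hat v_l)$.

5. Form the step function with values $\hat A\hat x$ and project it in $L^2$ onto $\Theta$. If (5) is undefined in some cell, take the zero function.

We denote by $\hat\theta_n$ this estimator with $g=g_n\to\infty$ slowly enough, as specified in the proof. It does not use $\Gamma$, $M$ or $\mathcal G$.

**Theorem 1** *Assume* **(T.1)**, **(R.1)**, **(R.2)** *and* **(E.1)**. *For every covariance model $\mathcal G$ satisfying* **(C.1)-(C.3)**, *with $e=e_m(\mathcal G)$,*

$$\limsup_{n\to\infty}\ \sup_{\Gamma\in\mathcal G_n}\ \frac{\mathrm{MISE}_n(\hat\theta_n,\Gamma)}{R_n(\Gamma,e\nu)}\le1 .$$

*The same bound holds with $e=1$ when the supremum is over the stationary matrices that satisfy* **(E.2)** *and* **(E.3)**.

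The next theorem shows that $e$ cannot be increased. From now on $\beta=2p/(2p+1)$.

**Theorem 2** *Under the assumptions of Theorem 1, let $\mathcal G$ satisfy* **(C.1)-(C.3)**. *For any estimators $\tilde\theta_n$, which may use $\mathcal G$, and any $e'>0$,*

$$\liminf_{n\to\infty}\ \sup_{\Gamma\in\mathcal G_n}\ \frac{\mathrm{MISE}_n(\tilde\theta_n,\Gamma)}{R_n(\Gamma,e'\nu)}\ge\left\{\frac{e'}{e_m(\mathcal G)}\right\}^{\beta}.$$

Remark 4. In this sense, $m$ subjects with unknown covariance are worth exactly $m\,e_m(\mathcal G)$ subjects with known covariance. The efficiency does not depend on $p$ or $Q$. It is also the same for the common effect and for every group effect, however small the group.

## 4 THE NUMBER OF SUBJECTS LOST

We now evaluate the loss

$$\mathcal L_m(\mathcal G)=m\{1-e_m(\mathcal G)\}$$

for three models, each of which satisfies **(C.1)-(C.3)**. In the first, different sessions are independent and each has its own unstructured covariance.

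**Theorem 3** *Let $\mathcal S(q,M)$ consist of the block diagonal matrices with $q\times q$ blocks that satisfy* **(E.2)** *and* **(E.3)**. *For all $m,q\ge1$,*

$$\mathcal L_m\{\mathcal S(q,M)\}\le\min(m,q+1),\qquad \lim_{M\to\infty}\mathcal L_m\{\mathcal S(q,M)\}=\min(m,q+1).$$

Remark 5. Thus $q+2$ subjects are necessary and sufficient for an efficiency that stays positive as $M\to\infty$. For $q=1$ and $m\ge3$ the limiting efficiency is the value $(m-2)/m$ of Bartlett, Neyman and Scott.

In the other two models we take $q=1$. The case $\alpha=1$ of the next theorem is the model defined by **(E.2)** and **(E.3)** alone.

**Theorem 4** *For $\alpha\ge1$ and $M>1$, let $\mathcal D(\alpha,M)$ consist of the matrices that satisfy* **(E.2)** *and $\max_j\sum_s|j-s|^\alpha|\gamma(j,s)|\le M$. There are $c,C>0$, depending only on $\alpha$ and $M$, such that for all $m\ge1$,*

$$c\,m^{1/(2\alpha+1)}\le\mathcal L_m\{\mathcal D(\alpha,M)\}\le C\,m^{1/(2\alpha+1)}.$$

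Remark 6. Ferreira et al. (1999) observe that their cross validation method needs $m\to\infty$. Theorems 2 and 4 give a limitation that applies to every method. Under **(E.2)** and **(E.3)** alone, no fixed $m$ allows the oracle risk to be attained uniformly, and the efficiency falls short of one by the exact order $m^{-2/3}$.

A covariance is antedependent of order $\ell$ if its inverse vanishes at distance greater than $\ell$ from the diagonal. The structure of Núñez-Antón and Woodworth (1994) is of this type, with $\ell=1$.

**Theorem 5** *For $\ell\ge1$ and $M>1$, let $\mathcal A(\ell,M)$ consist of the antedependent matrices of order $\ell$ that satisfy* **(E.2)** *and* **(E.3)**. *There are $c,C>0$, depending only on $\ell$ and $M$, such that $c\le\mathcal L_m\{\mathcal A(\ell,M)\}\le C$ for all $m\ge1$. On the other hand, for every fixed $m$,*

$$\lim_{M\to\infty}\mathcal L_m\{\mathcal A(\ell,M)\}=m .$$

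Remark 7. First order antedependence has only two parameters per measurement. Theorems 3 and 5 therefore show that counting parameters does not determine the loss.

## 5 COMPARISON WITH KERNEL SMOOTHING

The benchmark is explicit when the information per measurement has a limit. Let

$$P=\{Q(2p+1)\}^{1-\beta}\left[\frac{p}{\pi(p+1)}\right]^{\beta}$$

be Pinsker's constant, in which $\pi=3.14\ldots$

**Corollary 1** *Let $\Gamma$ be an infinite matrix whose leading sections $\Gamma_n$ belong to a covariance model with efficiency $e$. Suppose that the restriction $\Gamma_{j,k}$ to the indices $j+1,\dots,j+k$ satisfies $I(\Gamma_{j,k})/k\to I_\gamma$ as $k\to\infty$, uniformly in $j$. Then $R_n(\Gamma_n,v)\sim P\,(nvI_\gamma)^{-\beta}$ for every $v>0$ and, under the assumptions of Theorem 1,*

$$\mathrm{MISE}_n(\hat\theta_n,\Gamma_n)\le\{P+o(1)\}\,(n\nu\,eI_\gamma)^{-\beta}.$$

The variance constant in this bound is $1/(eI_\gamma)$. The one that Ferreira et al. (1999) give for kernel smoothers is $S_\gamma=\lim n^{-1}\sum_{j,s}|\gamma(j,s)|$, which is at least $1/I_\gamma$.

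For example, take independent errors whose variances alternate between 1 and 9. Then $S_\gamma=5$ and $1/I_\gamma=1.8$. By Theorem 3, our constant is at most 3.6 with four subjects and at most 1.89 with 42 subjects.

These results describe what is attainable asymptotically. The functions $\Psi$ and the sequence $g_n$ come from existence arguments, and we make no claim about short follow-ups. Missing visits, non-Gaussian errors and unknown $(p,Q)$ are not covered.

## APPENDIX

**Proof of Theorem 1:** The proof uses six lemmas. In them $g\ge M$ is fixed and $\Gamma$ is any matrix that satisfies **(E.2)** and **(E.3)**. Constants $C$ and terms $o(1)$ may depend on $g$ and on the fixed quantities of Section 2. They are uniform in $\Gamma$, the curves and the design. Constants $C_M$ depend only on $M$.

For a function $h$, let $\bar h\in\mathbb R^K$ hold its cell averages, and let $\omega_l(h)$ be its oscillation on cell $l$. By the Cauchy–Schwarz and Sobolev inequalities,

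$$\sum_l\omega_l(h)^2\le K^{-1}\int(h')^2\le CK^{-1}\|h\|_*^2. \tag{7}$$

If $\Pi$ is the $L^2$ projection onto step functions, it follows that $\int(\theta-\Pi\theta)^2=O(K^{-2})=o(n^{-\beta})$ on $\Theta$.

We take $T$ to be the matrix of $h\mapsto\bar h$ in a $\|\cdot\|_*$-orthonormal basis of the orthogonal complement of its kernel. Call a diagonal matrix $V$ *regular* if its entries lie between two positive constants times $K/n$. Define

$$\rho(V)=K^{-1}\min_A\big\{\|(A-\mathrm{Id})T\|^2+\operatorname{tr}(AVA^\top)\big\}.$$

This quantity is nondecreasing in $V$, and $\rho(tV)\le t\rho(V)$ for $t\ge1$.

**Lemma 1** *Let $V$ be regular.*

*(a) If $\sigma^2\asymp1/n$, then $\rho(\sigma^2K\,\mathrm{Id})\sim P\sigma^{2\beta}$. In particular, $\rho(V)\asymp n^{-\beta}$.*

*(b) $K\rho(V)$ is the maximum of $\Phi(U)=\operatorname{tr}\{V-V(TUT^\top+V)^{-1}V\}$ over $U\succeq0$ with $\operatorname{tr}U\le1$.*

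*(c) For any $\lambda\ge0$, the minimizer $A$ of (6) satisfies $\|A\|\le C$.*

Proof of Lemma 1: Consider the model $dY=\theta\,dt+\sigma\,dW$. The smallest maximum risk over $\Theta$ of a linear estimator is $\{P+o(1)\}\sigma^{2\beta}$, and it is attained by an operator $H$ of norm at most one (Pinsker, 1980; see Nussbaum, 1985, for nonperiodic Sobolev classes).

The cell averages of $dY$ are $N(\bar\theta,\sigma^2K\,\mathrm{Id})$. Each $A$ therefore gives a linear estimator whose maximum risk is at most the quantity minimized in $\rho$, plus $O(K^{-2})$. Conversely, $\Pi H\Pi$ defines a matrix $A$. Its variance is at most that of $H$, and the $L^2$ norm of its bias exceeds that of $H$ by at most $O(K^{-1})$. This proves (a).

For the rest we use the duality between linear minimax and Bayes estimation (Pilz, 1986). We have

$$\|(A-\mathrm{Id})T\|^2=\max_U\operatorname{tr}\{(A-\mathrm{Id})TUT^\top(A-\mathrm{Id})^\top\}.$$

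Substituting this trace in (6) gives a function that is strongly convex in $A$ and affine in $U$, so it has a saddle point. For fixed $U$, put $\Lambda=T(U+\lambda\,\mathrm{Id})T^\top$. The minimum is at $A=\Lambda(\Lambda+V)^{-1}$ and equals $\operatorname{tr}\{V-V(\Lambda+V)^{-1}V\}$. Taking $\lambda=0$ gives (b). Since $\|V^{-1/2}AV^{1/2}\|\le1$, we also get (c). ∎

The next lemma applies to location models whose errors are Gaussian, or mixtures of Gaussians satisfying **(E.2)**, and whose mean is linear in $\theta$. The use of the van Trees inequality follows Belitser and Levit (1995).

**Lemma 2** *Let $V$ be regular. Suppose that the Fisher information in each direction $h$ is at most $\bar h^\top V^{-1}\bar h+C(\log n)^4\|h\|_*^2$. Then the minimax risk over $\Theta$ is at least $\{1-o(1)\}\rho(V)$.*

Proof of Lemma 2: Let $U$ attain the maximum in Lemma 1(b), and put $\tau=(\log n)^{-5}$. Obtain $U_1$ from $U$ by setting to zero its eigenvalues above $\tau$, of which there are at most $1/\tau$. The matrices whose traces are $\Phi(U)$ and $\Phi(U_1)$ lie between $0$ and $V$, and their difference has rank at most $1/\tau$. Hence

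$$\Phi(U_1)/K\ge\rho(V)-C/(n\tau)=\{1-o(1)\}\rho(V).$$

Fix $\varepsilon\in(0,1)$. Let $\theta$ have coordinates $y\sim N\{0,(1-\varepsilon)U_1\}$ in the basis that defines $T$, and restrict $y$ to the range of $U_1$. Let $\mathcal I$ be the Fisher information matrix for $y$. The van Trees inequality (Gill and Levit, 1995) states that any estimator $\tilde x$ of $Ty$ satisfies

$$\mathrm E|\tilde x-Ty|^2\ge\operatorname{tr}\big[T\{\mathcal I+(1-\varepsilon)^{-1}U_1^{-1}\}^{-1}T^\top\big].$$

Since $\mathrm{Id}\preceq\tau U_1^{-1}$, the matrix in braces is at most

$$\{(1-\varepsilon)^{-1}+C/\log n\}\,(T^\top V^{-1}T+U_1^{-1}).$$

The right side of the van Trees inequality is therefore at least $\{1-\varepsilon-o(1)\}\Phi(U_1)$. Apply this to the cell averages of an estimator of $\theta$. Its Bayes risk is then at least $\{1-\varepsilon-o(1)\}\rho(V)$.

By projection, we may assume that the estimator takes values in $\Theta$. Gaussian concentration gives $\Pr(|y|>1)\le\exp\{-\varepsilon^2/(8\tau)\}$, so the event $\theta\notin\Theta$ contributes $o(1/n)$ to the Bayes risk. Now let $\varepsilon\to0$. ∎

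Let $\Gamma_b$ be the restriction of $\Gamma$ to block $b$, and let $Z^b$ be the rotated errors in that block. Put $I_l=\sum_{b\subset l}I(\Gamma_b)$ and $\varrho=1+M^2/g$.

**Lemma 3** *(a) For bounded or linear functions $h_b$,*

$$\operatorname{var}\sum_bh_b(Z^b)\le\varrho\sum_b\operatorname{var}h_b(Z^b).$$

*If $L$ of these variables are centered and bounded by one, their average exceeds $t$ in absolute value with probability at most $2\exp\{-Lt^2/(2\varrho)\}$.*

*(b) For $x\in\mathbb R^K$, let $\tilde x_j=x_l$ when $j/n$ lies in cell $l$. For large $n$,*

$$\tilde x^\top\Gamma^{-1}\tilde x\le(1+C_Mg^{-1/2})\sum_lI_lx_l^2 .$$

Proof of Lemma 3: Let $E$ be the part of $\Gamma$ that links different blocks. By **(E.3)** its absolute row sums are at most $M/g$, so $\|E\|\le M/g$. The joint covariance of the blocks is therefore at most $\varrho$ times its block diagonal part. This proves the linear case.

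Chen et al. (2015, Theorem 1) show that, for centered jointly Gaussian vectors, this same condition implies

$$\mathrm E\prod_bf_b(Z^b)\le\prod_b\{\mathrm E f_b(Z^b)^\varrho\}^{1/\varrho}\qquad\text{for all measurable }f_b\ge0.$$

Take $f_b=\exp(th_b)$ with $h_b$ bounded and centered. Expansion at $t=0$ gives the variance bound, and Hoeffding's argument gives the tail bound.

For (b), let $u$ equal $x_l\Gamma_b^{-1}\mathbf 1$ on each block $b$ of cell $l$, and zero off the blocks. Put $D=\sum_lI_lx_l^2=\tilde x^\top u$. Then $|u|^2+|\tilde x|^2\le C_MD$.

Let $\chi$ be the diagonal matrix whose $j$-th entry is the smaller of 1 and $g^{-1}$ times the distance from $j$ to the complement of the blocks. Its entries equal 1 except on a fraction $O(1/g)$ of each cell, so

$$|(\mathrm{Id}-\chi)\tilde x|^2\le C_MD/g.$$

Since $|\chi_j-\chi_s|\le|j-s|/g$, assumption **(E.3)** gives $\|\Gamma\chi-\chi\Gamma\|\le M/g$. On the blocks we have $\Gamma u=\tilde x+Eu$. Hence the vector

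$$z=\Gamma\chi u-\tilde x=(\Gamma\chi-\chi\Gamma)u+\chi Eu-(\mathrm{Id}-\chi)\tilde x$$

satisfies $|z|^2\le C_MD/g$. The result follows from

$$\tilde x^\top\Gamma^{-1}\tilde x=D-\tilde x^\top(\mathrm{Id}-\chi)u-\tilde x^\top\Gamma^{-1}z.\qquad∎$$

**Lemma 4** *Let $V^\circ=\operatorname{diag}\{1/(vI_l)\}$. Uniformly for $v$ in compact subsets of $(0,\infty)$, both $R_n(\Gamma,v)/\rho(V^\circ)$ and its reciprocal are at most $1+C_Mg^{-1/2}+o(1)$.*

Proof of Lemma 4: Let $y_b$ be the blocks of the observation in (2). The statistics $I_l^{-1}\sum_{b\subset l}\mathbf 1^\top\Gamma_b^{-1}y_b$ have means $\bar\theta_l+O\{\omega_l(\theta)\}$ and covariance matrix at most $\varrho V^\circ$. Apply to them the matrix $A$ that attains $\rho(V^\circ)$. By (7) and Lemma 1(c), the resulting step function has risk at most $\{\varrho+o(1)\}\rho(V^\circ)$.

For the other direction, the vector $(h(j/n))_j$ differs from its version with cell averages by a vector of squared norm at most

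$$C(n/K)\sum_l\omega_l(h)^2\le C(\log n)^4\|h\|_*^2.$$

By Lemma 3(b), the information in direction $h$ is at most

$$(1+C_Mg^{-1/2})\,\bar h^\top(V^\circ)^{-1}\bar h+C(\log n)^4\|h\|_*^2.$$

Lemma 2 completes the proof. ∎

**Lemma 5** *There is a vector $\Psi$ that satisfies (4). The eigenvalues of $B(\pi)$ are bounded away from zero, uniformly over the distributions considered in (4).*

Proof of Lemma 5: These distributions form a weakly compact set. Let $f_\pi$ be the density of $Z$. Then $s_\pi=\mathrm E(S\mid Z)=-\partial f_\pi/f_\pi$, and this function is odd in the first row. For smooth compactly supported $\psi$, integration by parts gives

$$\mathrm E(2\,\partial\psi-\psi^2)=J(\pi)-\mathrm E(\psi-s_\pi)^2. \tag{8}$$

The left side is continuous in $\pi$. So is $J(\pi)=\int(\partial f_\pi)^2/f_\pi$. Indeed, the integrand is continuous in $\pi$, and it is bounded by the supremum over $\Gamma$ of $S^2$ times the normal density, which is integrable.

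For each $\pi$, approximation of $s_\pi$ in $L^2$ gives a $\psi$, odd in the first row, for which (8) exceeds $(1-1/g)J(\pi)$. The same $\psi$ works in a neighborhood of $\pi$. Take a finite subcover, and let $\Psi$ be a basis of the span of the chosen functions. The maximum of (8) over this span is $J_\Psi(\pi)$, which gives (4). Finally, $B(\pi)$ is positive definite and continuous on a compact set. ∎

Let $\pi_l$ be the empirical distribution of the $L$ matrices $\Gamma_b$ in cell $l$, so that $I_l=L\,I(\pi_l)$.

**Lemma 6** *Let $V=\operatorname{diag}(v_l)$, with $v_l=1/\{\nu LJ_\Psi(\pi_l)\}$. The estimator of Section 3 has maximum risk at most $\{\varrho+o(1)\}\rho(V)$.*

Proof of Lemma 6: Put $x=\bar\theta$, $\omega_l=\max_i\omega_l(\mu_i)$ and $\eta^2=(\log n)/L$. Then

$$\sum_l\omega_l^2\le C/K,\qquad K\eta^2\asymp(\log n)^{-3}. \tag{9}$$

Consider, in each cell, the row averages $\bar z$ of the errors and the averages of $\Psi$, $\Psi\Psi^\top$ and the first derivatives of $\Psi$ at the $Z^b$. By Lemma 3(a), there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which all of these are within $C\eta$ of their expectations. The loss is bounded, so the complement of $\mathcal E$ is negligible. We work on $\mathcal E$.

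*The cell statistics.* The residual blocks equal $Z^b-\bar z\mathbf 1^\top+O(\omega_l)$. Hence $\hat B$ and $\hat d$ are within $C(\eta+\omega_l)$ of $B(\pi_l)$ and $d(\pi_l)$, and

$$|\hat v_l/v_l-1|\le C(\eta+\omega_l). \tag{10}$$

The function $\Psi$ and its derivatives with respect to rows $2,\dots,m$ are odd in the first row, so they have mean zero. A Taylor expansion gives

$$\hat\Psi=L^{-1}\sum_{b\subset l}\Psi(Z^b)-\bar z_1\,d(\pi_l)+O(\eta^2+\omega_l).$$

Also $\bar y_1=\sqrt\nu\,x_l+\bar z_1+O(\omega_l)$. The terms in $\bar z_1$ cancel in (5). We obtain $\hat x=x+\xi+\zeta$, where $|\zeta_l|\le C(\eta^2+\omega_l)$ and

$$\xi_l=\frac{1}{\sqrt\nu\,LJ_\Psi(\pi_l)}\sum_{b\subset l}d(\pi_l)^\top B(\pi_l)^{-1}\Psi(Z^b).$$

The vector $\xi$ is defined on the whole sample space. It has mean zero and, by Lemma 3(a), covariance matrix at most $\varrho V$.

*Smoothing with known $V$.* Let $A$ minimize $F_V$, and put $F=F_V(A)$. Since $\|\cdot\|_F^2\le K\|\cdot\|^2$,

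$$K\rho(V)\le F\le(1+1/\log n)K\rho(V).$$

Moreover,

$$\mathrm E|Ax-x+A\xi|^2\le\varrho F,\qquad |A\zeta|^2\le C(K\eta^4+1/K)=o(F). \tag{11}$$

*The effect of estimating $V$.* Put $\Delta=\hat A-A$. The first term of (6) is convex, so its subdifferential is monotone. Subtracting the optimality conditions for $A$ and $\hat A$ therefore gives

$$\lambda\|\Delta T\|_F^2+\operatorname{tr}(\Delta\hat V\Delta^\top)\le\operatorname{tr}\{A(V-\hat V)\Delta^\top\}.$$

The entries of $V$ and $\hat V$ are of order $1/L$. We also have $\|A\|_F^2\le CLF$ and $\|A\|\le C$. By the Cauchy–Schwarz inequality, (9) and (10),

$$\lambda\|\Delta T\|_F^2+L^{-1}\|\Delta\|_F^2\le CL\|A(V-\hat V)\|_F^2\le CL^{-1}\big(\eta^2\|A\|_F^2+1/K\big)\le C\eta^2F.$$

The last step uses $LK\asymp n$ and $\eta^2F\asymp n^{-\beta}(\log n)^{-3}$. Since $x=Ty$ with $|y|\le1$, and $|\hat x-x|^2\le C(K\eta^2+1/K)$, we get

$$|\Delta x|^2\le C\eta^2F/\lambda=o(F),\qquad |\Delta(\hat x-x)|^2\le CF(\log n)(K\eta^2+1/K)=o(F).$$

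Finally, $\hat A\hat x-x=(Ax-x+A\xi)+A\zeta+\Delta\hat x$. The lemma follows from (11) and Minkowski's inequality. ∎

To finish the proof of Theorem 1, put $e_{n,g}(\Gamma)=\min_lJ(\pi_l)/I(\pi_l)$, which lies in $[M^{-2},1]$. By (4),

$$v_l\le(1-1/g)^{-1}\big/\{e_{n,g}(\Gamma)\,\nu I_l\}.$$

Lemmas 4 and 6 show that the maximum risk is at most

$$\{1+C_Mg^{-1/2}+o(1)\}\;R_n\{\Gamma,e_{n,g}(\Gamma)\nu\}.$$

Choose a strictly increasing sequence $n_g$ such that the $o(1)$ term is below $1/g$ for $n\ge n_g$ and all integers $2\le M\le g$. Let $g_n$ be the largest $g$ with $n_g\le n$. The factor in braces then tends to one for every $M$.

If $\Gamma\in\mathcal G_n$, then $e_{n,g}(\Gamma)\ge e_m(\mathcal G)$ by **(C.2)**, and $R_n(\Gamma,v)$ is nonincreasing in $v$. If $\Gamma$ is stationary, each $\pi_l$ is a point mass and $e_{n,g}(\Gamma)=1$. ∎

**Proof of Theorem 2:** Fix $k$, a distribution $\pi$ on $\mathcal G_k$, and $\varepsilon>0$. Let $\Gamma$ be the direct sum of independent draws from $\pi$, cut at length $n$. Then $\Gamma\in\mathcal G_n$. Consider the submodel $\mu_i=\nu c_i\theta$.

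After the rotation of step 1, the errors consist of independent $m\times k$ pieces with density $f_\pi$, and possibly one shorter piece. By Jensen's inequality, the information in one piece for a shift matrix $D$ is a nonnegative quadratic form bounded by $M\|D\|_F^2$. For a complete piece it equals $J(\pi)$ when the first row of $D$ is $\mathbf 1^\top$ and the other rows vanish.

In a piece contained in cell $l$, the direction $h$ produces $\sqrt\nu\,\bar h_l$ times this matrix, plus a matrix with entries $O\{\omega_l(h)\}$. Each cell meets only a bounded number of other pieces. By (7), for large $n$ the total information in direction $h$ is at most

$$(1+\varepsilon)\frac{\nu nJ(\pi)}{kK}\,|\bar h|^2+C(\log n)^4\|h\|_*^2 .$$

Lemmas 1(a) and 2 give

$$\mathrm E_\Gamma\,\mathrm{MISE}_n(\tilde\theta_n,\Gamma)\ge\{P-o(1)\}\,\{(1+\varepsilon)\nu nJ(\pi)/k\}^{-\beta}. \tag{12}$$

Now fix a large $g$. Each $I_l$ is at least the sum of $I(\cdot)$ over the complete pieces that lie in the blocks of cell $l$. By Hoeffding's inequality, with probability at least $1-n^{-2}$,

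$$I_l\ge\{1-O(1/g)-o(1)\}\,nI(\pi)/(kK)\quad\text{for all }l.$$

We always have $R_n\le Q$. Apply Lemmas 4 and 1(a), and then let $g\to\infty$. This gives

$$\mathrm E_\Gamma\,R_n(\Gamma,e'\nu)\le\{P+o(1)\}\,\{e'\nu nI(\pi)/k\}^{-\beta}. \tag{13}$$

The supremum in the theorem is at least the ratio of the two expectations in (12) and (13). Let $\varepsilon\to0$ and take the infimum in (3). ∎

**Proof of Corollary 1:** We have $I_l=\{1+o(1)\}nI_\gamma/K$ uniformly in $l$, when first $n\to\infty$ and then $g\to\infty$. Apply Lemmas 4 and 1(a), and then Theorem 1. ∎

The remaining proofs rest on the identity

$$I(\pi)-J(\pi)=\mathrm E\operatorname{var}(S\mid Z)=\min_\psi\mathrm E\{S-\psi(Z)\}^2. \tag{14}$$

**Proof of Theorem 3:** For the upper bound we may assume $m\ge q+2$. In a session with covariance $\Sigma$, put $W=Z^\top Z$ and

$$\psi=(m-q-1)\,\mathbf 1^\top W^{-1}Z_1.$$

This uses the unbiased estimator $(m-q-1)W^{-1}$ of $\Sigma^{-1}$, as in Efron and Morris (1976). Since $\mathrm E(Z_1Z_1^\top\mid W)=W/m$, both $\mathrm E(S\psi)$ and $\mathrm E\psi^2$ equal $(m-q-1)I(\Sigma)/m$. Hence

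$$\mathrm E(S-\psi)^2=(q+1)I(\Sigma)/m.$$

Given $\Gamma$, these errors are independent and centered across sessions. Summing them and using (14) gives $\mathcal L_m\le q+1$.

For the limit it is enough to consider one session. We may use any distribution $\pi$ on positive definite matrices with $I(\pi)<\infty$. Indeed, let $C_M$ now denote the event that $\Sigma$ is allowed with constant $M$, and let $\pi_M$ be $\pi$ conditioned on it. Then

$$\pi(C_M)J(\pi_M)=\mathrm E\big\{\mathrm E(S1_{C_M}\mid Z)^2/\Pr(C_M\mid Z)\big\}.$$

The integrand is dominated by $\mathrm E(S^2\mid Z)$. Thus $J(\pi_M)\to J(\pi)$, and also $I(\pi_M)\to I(\pi)$.

Change coordinates linearly so that $\mathbf 1$ becomes the first unit vector. Write $Z=(z,X)$, where the $m\times(q-1)$ matrix $X$ has independent standard normal entries and

$$z=Xb+\tau^{-1/2}\eta,\qquad \eta\sim N(0,\mathrm{Id}).$$

For the prior, let $\tau$ have density proportional to $\tau^{-2}$ on $[1,D]$, and independently let $b\sim N(0,s\,\mathrm{Id})$. Then $S=\sqrt\tau\,\eta_1$ and $I(\pi)=\mathrm E\tau$. By exchangeability of the rows,

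$$mJ(\pi)=\mathrm E\,|\mathrm E(\sqrt\tau\,\eta\mid Z)|^2.$$

Let $H$ be the projection onto the columns of $X$. Conditioning also on $\tau$ shows that the component of this vector in the range of $H$ contributes at most

$$\mathrm E\big[\tau\operatorname{tr}\{H(\mathrm{Id}+s\tau XX^\top)^{-1}\}\big],$$

which tends to zero as $s\to\infty$.

The other component contributes $\mathrm E\{\mathrm E(\tau\mid Z)^2R\}$, where $R=|(\mathrm{Id}-H)z|^2$. Here $\tau R\sim\chi^2_f$ with $f=\max(m-q+1,0)$. Given $X$ and $\tau$, the vector $Hz$ is independent of $(\mathrm{Id}-H)z$ and has covariance $sXX^\top+H/\tau$. As $s\to\infty$, its likelihood ratios for values of $\tau$ in $[1,D]$ tend to one uniformly, in probability. Since $\tau$ is bounded,

$$mJ(\pi)\longrightarrow\mathrm E\{\mathrm E(\tau\mid R)^2R\}.$$

This limit is zero if $f=0$. Otherwise let $\varphi$ be the $\chi^2_f$ density. A change of variables gives

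$$\frac{\mathrm E\{\mathrm E(\tau\mid R)^2R\}}{\mathrm E\tau}=\frac1{\log D}\int_0^\infty\frac{w(u)}{u}\,du,\qquad w(u)=\frac{\big\{\int_u^{Du}\varphi(x)\,dx\big\}^2}{\int_u^{Du}x^{-1}\varphi(x)\,dx}.$$

Fix $a>1$. On $[a/D,1/a]$ we have $w\le1/\int_{1/a}^ax^{-1}\varphi(x)\,dx$. By the Cauchy–Schwarz inequality, $w(u)\le\int_u^{Du}x\varphi(x)\,dx$, so the integral of $w(u)/u$ outside that interval stays bounded as $D\to\infty$.

Let $D\to\infty$ and then $a\to\infty$. We obtain

$$\lim_{M\to\infty}m\,e_m\le1/\mathrm E(1/\chi_f^2)=\max(m-q-1,0),$$

which matches the upper bound on the loss. ∎

**Proof of Theorem 4:** *Upper bound.* The case $m=1$ is trivial. For $m\ge2$, let $\hat\Gamma$ be $(m-1)^{-1}\sum_{i\ge2}Z_iZ_i^\top$ with the entries at distance greater than $b$ from the diagonal set to zero, as in Bickel and Levina (2008).

Its bias has norm at most $Mb^{-\alpha}$. For a fixed vector $u$, the $j$-th entry of $\hat\Gamma u$ has variance at most $2M^2(m-1)^{-1}\sum_{|s-j|\le b}|u_s|^2$. Hence

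$$\mathrm E|(\hat\Gamma-\Gamma)u|^2\le C(b/m+b^{-2\alpha})|u|^2. \tag{15}$$

Let $\phi$ be a smooth compactly supported function equal to $1/x$ on $[1/M,M]$. Write $\phi(x)=\int\tilde\phi(t)e^{itx}dt$, where $\int|t\tilde\phi(t)|\,dt<\infty$. Put $w=\Gamma^{-1}\mathbf 1$ and $\hat w=\phi(\hat\Gamma)\mathbf 1$. By Duhamel's formula,

$$\hat w-w=i\int\tilde\phi(t)\int_0^te^{is\hat\Gamma}(\hat\Gamma-\Gamma)\,e^{i(t-s)\Gamma}\mathbf 1\,ds\,dt .$$

The matrix $e^{is\hat\Gamma}$ is unitary, and $e^{i(t-s)\Gamma}\mathbf 1$ is a nonrandom vector of norm $\sqrt k$. Minkowski's inequality and (15) give

$$\mathrm E|\hat w-w|^2\le Ck\,(b/m+b^{-2\alpha}). \tag{16}$$

Take $\psi=\hat w^\top Z_1$ in (14). Since $\hat w$ is independent of $Z_1$ given $\Gamma$, we have $\mathrm E(S-\psi)^2\le M\,\mathrm E|\hat w-w|^2$. Also $I(\pi)\ge k/M$. The choice $b=\lceil m^{1/(2\alpha+1)}\rceil$ proves the upper bound.

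*Lower bound.* Let $k=2\lceil m^{1/(2\alpha+1)}\rceil$ and $\delta=c_0/\sqrt m$, with $c_0\le1/20$. Let $u=(\sigma_1,-\sigma_1,\dots,\sigma_{k/2},-\sigma_{k/2})$, where the $\sigma_l$ are independent random signs. For independent $N_i\sim N(0,\mathrm{Id})$, put

$$Z_i=N_i+\delta\,\xi_i\,u,\qquad \xi_i=\mathbf 1^\top N_i/\sqrt k=\mathbf 1^\top Z_i/\sqrt k .$$

We have $\delta\sqrt k\le2c_0$. The eigenvalues of $\Gamma$ therefore lie between $(1-2c_0)^2$ and $(1+2c_0)^2$. Its off-diagonal entries are at most $3\delta/\sqrt k$ in absolute value, so

$$\sum_s|j-s|^\alpha|\gamma(j,s)|\le3c_0\,4^{\alpha+1/2}.$$

Thus $\Gamma\in\mathcal D(\alpha,M)$ if $c_0$ is small enough.

Put $y_{il}=(Z_{i,2l-1}-Z_{i,2l})/\sqrt2$. Given the signs and the $\xi_i$, these are independent $N(\sqrt2\,\delta\sigma_l\xi_i,1)$ variables. Differentiating the density gives

$$S=\sqrt k\Big\{(1+k\delta^2)\xi_1-\sqrt2\,\delta\sum_l\sigma_ly_{1l}\Big\},\qquad I(\Gamma)=k(1+k\delta^2)\le2k .$$

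Given $Z$, the signs are independent with variances $\cosh^{-2}(h_l)$, where $h_l=\sqrt2\,\delta\sum_i\xi_iy_{il}$. Now $\mathrm E|h_l|\le2c_0^2+\sqrt2\,c_0<0.1$ and $\Pr(|y_{1l}|\ge1)>0.3$. So the event $\{|y_{1l}|\ge1,\ |h_l|\le1\}$ has probability at least $0.2$, and

$$\mathrm E\operatorname{var}(S\mid Z)=2k\delta^2\sum_l\mathrm E\{y_{1l}^2\cosh^{-2}(h_l)\}\ge0.08\,k^2\delta^2 .$$

By (14), $\mathcal L_m\ge0.04\,c_0^2\,k$. ∎

**Proof of Theorem 5:** The last construction also works with $k=2$. Its matrices then belong to $\mathcal A(\ell,M)$, which proves the lower bound.

For the upper bound, let $\Gamma^{(j)}$ be the restriction of $\Gamma$ to $\{s:|s-j|\le\ell\}$. Row $j$ of $\Gamma^{-1}$ is supported on this set. Hence $w_j$ is the entry of $(\Gamma^{(j)})^{-1}\mathbf 1$ at position $j$. Apply the argument for (16) to $\Gamma^{(j)}$ with $b=2\ell$, where there is no bias. This gives $\hat w_j$, computed from rows $2,\dots,m$, with $\mathrm E(\hat w_j-w_j)^2\le C/m$. As before, (14) yields $\mathcal L_m\le C$.

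For the limit, let $0<\delta\le1/4$ and $\kappa=\delta^{3/4}$. With independent random signs $\sigma_j$ and standard normal $\eta_{ij}$, put

$$Z_{i1}=\eta_{i1},\qquad Z_{ij}=(1-\delta+\kappa\sigma_j)Z_{i,j-1}+\eta_{ij},\quad 2\le j\le k .$$

For fixed $k$ and $\delta$ this prior has finite support, so it lies in $\mathcal A(\ell,M)$ for large $M$. Since $(1-\delta)^2+\kappa^2\le1-\delta$, we have $\mathrm EZ_{ij}^2\le1/\delta$. Moreover,

$$S=\eta_{11}+\sum_{j\ge2}(\delta-\kappa\sigma_j)\eta_{1j},\qquad I(\pi)\ge(k-1)\kappa^2 .$$

For given $j$, define $x,u\in\mathbb R^m$ by $x_i=\kappa Z_{i,j-1}$ and $u_i=Z_{ij}-(1-\delta)Z_{i,j-1}=\sigma_jx_i+\eta_{ij}$. The likelihood factorizes over $j$, so

$$D_j=\mathrm E(\sigma_j\eta_{1j}\mid Z)=u_1\tanh(u^\top x)-x_1.$$

This is also the conditional expectation given the first $j$ columns. The $D_j$ are therefore martingale differences.

Given the first $j-1$ columns, the second moment of $D_j$ is at most $C|x|^2$, with $C$ an absolute constant. For $|x|\le1$ this follows from $|\tanh t|\le|t|$. For $|x|>1$ it follows from Jensen's inequality, which bounds the moment by one. Hence $\mathrm ED_j^2\le Cm\kappa^2/\delta$, and

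$$J(\pi)\le2(1+k\delta^2)+2Ckm\kappa^4/\delta .$$

It follows that $\limsup_{k\to\infty}J(\pi)/I(\pi)\le2(1+Cm)\sqrt\delta$. Since $\delta$ is arbitrary, $e_m\{\mathcal A(\ell,M)\}\to0$ as $M\to\infty$. ∎
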